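# Purity Meets Complexity: Worst-Case Wavefunction Tomography with Fewer Homodyne Phases than Photons

Claude

*Autonomous unpublished manuscript*

## Abstract

A mode of light with at most $n$ photons is determined by homodyne data at $n+1$ phases. With fewer phases, methods such as max-sliced Wasserstein training of a neural wavefunction rely on the state being pure. We ask how many equispaced phases an efficient classical algorithm needs to exploit purity in the worst case. Unless NP = RP, no polynomial-time algorithm with between 2 and $n^{1-\varepsilon}$ phases guarantees expected fidelity $n^{-c\varepsilon}$. This holds for noiseless data and for targets on which the exact minimizer of the empirical loss has fidelity at least 0.99. Under the randomized exponential time hypothesis, constant fidelity stays out of reach with $n/\log^C n$ phases. Conversely, with $n^{2/3}\le K\le n$ phases, a wavefunction of loss at most $1/n$ can be found in time $2^{O((n/K)^2)}\mathrm{poly}(n)$, which is polynomial for $K\ge n/\sqrt{\log n}$. Under that hypothesis, the threshold is thus located up to a polylogarithmic factor.

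## 1 Introduction

Homodyne detection samples one quadrature of a mode, selected by the phase of a local oscillator. An arbitrary state with at most $n$ photons requires $n+1$ phases (Leonhardt & Munroe, 1996). Pure states can need far fewer. No finite set of phases determines every wavefunction (Carmeli et al., 2015; Fang & Hou, 2026), but two suitable phases distinguish all finite combinations of Hermite functions (Jaming, 2014). This suggests measuring a few phases and letting a rank-one constraint supply the rest.

Kajisa (2026a) does so by training a neural wavefunction on the max-sliced Wasserstein-1 loss. For the loss over all phases, and under an overparameterization assumption, that paper proves that differentiable critical points are global minima. Its experiments use as few as six phases and credit purity with filling the gap. A sequel treats stationary points at finite width, and its finite-phase estimates take at least $\pi$ times as many phases as the photon cutoff (Kajisa, 2026b). Can some loss, network or optimizer come with a recovery guarantee in the undersampled regime, where purity is needed?

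Earlier hardness results do not answer this. Those for phase retrieval start from subset-sum or partition problems, and concern exact data or very accurate outputs (Fickus et al., 2014; Huang & Xu, 2022; Przybyłek & Siedlecki, 2026). Homodyne data come with sampling error. Also, $K$ phases supply on the order of $Kn$ numbers for $O(n)$ unknowns, so the problem is highly overdetermined when $K$ is large. The hardness of verifying homodyne shadows (Karaiskos et al., 2026) concerns many modes, whereas our state has only $n+1$ coefficients.

**Contributions.** All results concern one mode and noiseless data.

1° **A lower bound for every algorithm.** Recovery is NP-hard under randomized reductions with up to $n^{1-\varepsilon}$ equispaced phases, even if the data determine the wavefunction stably. Under the randomized exponential time hypothesis it remains superpolynomial up to $n/\log^C n$ phases.

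2° **A nearly matching algorithm.** With $K\ge n^{2/3}$ equispaced phases, the data give the wavefunction up to $O((n/K)^2)$ unimodular constants. This yields polynomial time from $n/\sqrt{\log n}$ phases on.

3° **Explicit hard states.** We construct superpositions of squeezed packets whose interference is visible at only two adjacent phases. The fringes there state a colouring problem without revealing its solution.

## 2 Preliminaries and Main Results

### 2.1 Slices and loss

A wavefunction is a unit vector of $L^2(\mathbb R)$. Inner products are linear in the second argument. Let $h_k$ be the Hermite functions, $\hat N$ the photon number, and $\Pi_n$ the projection onto $\mathcal H_n=\mathrm{span}(h_0,\dots,h_n)$. The slice $P_{\psi,\theta}$ is the law of $\hat x_\theta=\hat x\cos\theta+\hat p\sin\theta$ in the state $\psi$. For a finite set $\Theta$ of at least two phases, the loss is

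$$d_\Theta(\psi,\phi)=\max_{\theta\in\Theta}W_1(P_{\psi,\theta},P_{\phi,\theta}).$$

The *separation* $s$ of $\Theta$ is the least distance between two of its phases in $\mathbb R/\pi\mathbb Z$. The equispaced set $\Theta_K=\{k\pi/K:0\le k<K\}$ has $s=\pi/K$. The letters $c,C$ denote positive absolute constants, and $n$ is always sufficiently large.

### 2.2 Tomography as a computational problem

An algorithm is classical and randomized. It receives $n$ and $\Theta$, whose phases are rational multiples of $\pi$ with $O(\log n)$ digits. It may adaptively request *shots*: independent samples of $P_{\phi,\theta}$, $\theta\in\Theta$, rounded to $n$ binary places. The target $\phi\in\mathcal H_n$ is unknown.

The output may be pure or mixed and need not be supported in $\mathcal H_n$. We require only that its matrix elements between Gaussian packets of polynomial energy be computable to error $\eta$ in time polynomial in $n$, $1/\eta$ and the running time. Fock coefficients qualify, as does a network tabulated on a grid.

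**Definition 2.1.** A target $\phi\in\mathcal H_n$ is *determined by $\Theta$* if every wavefunction $\psi$ with $d_\Theta(\psi,\phi)\le1/n$ satisfies $|\langle\psi,\phi\rangle|^2\ge0.99$.

Some such promise is necessary, since $(h_0\pm ih_K)/\sqrt2$ have the same slices on $\Theta_K$ (cf. Carmeli et al., 2015).

**Definition 2.2.** An algorithm achieves *fitting* if, for every target, it outputs with probability at least $2/3$ a wavefunction $\psi$ with $d_\Theta(\psi,\phi)\le1/n$. It achieves *$\delta$-recovery* if its output $\rho$ satisfies $\mathbb E\langle\phi,\rho\phi\rangle\ge\delta$ for every target determined by $\Theta$.

Fitting implies $0.66$-recovery. Neither task needs many shots.

**Proposition 2.3.** *Let $|\Theta|\le n$, and let $Q_{\theta,N}$ be the empirical law of $N$ shots at phase $\theta$. Then*

$$\mathbb E\max_{\theta\in\Theta}W_1(Q_{\theta,N},P_{\phi,\theta})\le Cn^{3/2}N^{-1/2}+2^{-n}.$$

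*If $N=n^6$ and $\phi$ is determined by $\Theta$, then with probability $1-o(1)$ every wavefunction minimizing $\max_\theta W_1(P_{\psi,\theta},Q_{\theta,N})$ to within $1/(3n)$ has fidelity at least $0.99$.*

### 2.3 Main results

The randomized exponential time hypothesis (rETH; cf. Impagliazzo & Paturi, 2001) implies that no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

**Theorem 2.4.** *There is an absolute constant $C_0$ with the following properties. Let $\Theta^{(n)}$ be phase sets computable in time $\mathrm{poly}(n)$, with separations $s_n$.*

1. *Fix $0<\varepsilon<1$ and suppose $s_n\ge n^{-1+\varepsilon}$. Unless NP = RP, no polynomial-time algorithm achieves $n^{-\varepsilon/C_0}$-recovery.*
2. *Suppose $s_n\ge(\log_2 n)^{C_0}/n$. Under rETH, no polynomial-time algorithm achieves $(1/\log_2 n)$-recovery.*
3. *Fix $0<\gamma<1$ and let $K=\lceil n^\gamma\rceil$. Under rETH, no algorithm achieves $\frac12$-recovery on $\Theta_K$ in time $2^{(n/K)^{1/C_0}}$.*

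*In each case fitting is impossible as well.*

**Theorem 2.5.** *For $n^{2/3}\le K\le n$, fitting on $\Theta_K$ can be achieved with $\mathrm{poly}(n)$ shots in time $2^{O((n/K)^2)}\mathrm{poly}(n)$.*

Under rETH, polynomial time therefore sets in between $K=n/(\log_2 n)^{C_0}$ and $K=n/\sqrt{\log n}$.

*Remark 2.6.* Theorem 2.4 covers the grids of 6, 12 and 24 phases used by Kajisa (2026a). It is consistent with the landscape theorem there, which makes no claim about running time. It shows that, unless NP = RP, this theorem cannot be upgraded to a polynomial-time guarantee for all targets that those phases determine. Changing the loss, the optimizer or the rank of the model does not help.

*Remark 2.7.* The proof uses only that two phases are at distance $s$ and that all others are at distance at least $s$ from both. The algorithm could thus be allowed every phase outside three adjacent open arcs of length $s$.

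## 3 Hard Instances: Cat States That Encode Colourings

### 3.1 Constraint systems and arrays

A *system* has variables $1,\dots,p$ and constraints $(u_e,v_e,t_e)$, $e=1,\dots,m$, with $u_e\ne v_e$ and $t_e\in\mathbb Z_3$. Repetitions are allowed, and the edges $u_ev_e$ must connect all variables. A *solution* is a map $\sigma:\{1,\dots,p\}\to\mathbb Z_3$ with

$$\sigma(1)=0,\qquad \sigma(v_e)\ne\sigma(u_e)+t_e\quad\text{for all }e.$$

We represent colours by powers of $\omega=e^{2\pi i/3}$, as in Goemans & Williamson (2004). Placing constraints on lattice lines is in the spirit of discrete tomography (Gardner et al., 1999), although here they are carried by interference.

Put $r_e=(2p+1)e$. An *array* $b=(b_{jk})$ has columns $j\in\{1,\dots,3m\}$ and rows $k\in\{1,\dots,p\}\cup\{r_1,\dots,r_m\}$, and is extended by zero elsewhere. There are at most $3m$ rows, with indices at most $5m^2$. A solution defines the array $b^\sigma$ with the following six nonzero entries for each $e$. We call their positions *marked*.

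| | column $3e-2$ | column $3e-1$ | column $3e$ |
|---|---|---|---|
| row $u_e$ | $\omega^{\sigma(u_e)}$ | | $\omega^{\sigma(u_e)}$ |
| row $v_e$ | | $\omega^{\sigma(v_e)}$ | |
| row $r_e$ | $\omega^{\sigma(u_e)}$ | $\omega^{\sigma(v_e)-t_e}$ | $\omega^{\sigma(u_e)}$ |

The column and row autocorrelations of an array are

$$A_{j,l}(b)=\sum_k b_{j,k+l}\overline{b_{jk}},\qquad B_{k,l}(b)=\sum_j b_{j+l,k}\overline{b_{jk}}.$$

Since $\omega+\bar\omega=-1$, row $r_e$ records that its constraint holds, but not in which of the two possible ways.

**Lemma 3.1.** *The autocorrelations of $b^\sigma$ are computable in polynomial time from the system alone. Suppose $\sigma$ is the only solution, and an array $b$ has all autocorrelations within $\zeta$ of those of $b^\sigma$, where $m^2\zeta^{1/4}\le c$. Then $\|b-wb^\sigma\|_2\le Cm^2\zeta^{1/4}$ for some $|w|=1$.*

### 3.2 From arrays to wavefunctions

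Let $\theta_1$ and $\theta_2=\theta_1+s$ be a closest pair in $\Theta$. Representatives modulo $\pi$ may be chosen freely, since adding $\pi$ only reflects a slice. Set

$$X=\hat x_{\theta_1}/\sqrt{\sin s},\qquad Y=\hat x_{\theta_2}/\sqrt{\sin s}.$$

Then $[X,Y]=i$, and a metaplectic unitary carries $(\hat x,\hat p)$ to $(X,Y)$. Carmeli et al. (2015) use such changes of frame to prove non-uniqueness.

Choose $\Lambda$ with $\Lambda^2\in2\pi\mathbb Z$ and $\frac12(ns)^{1/3}\le\Lambda\le(ns)^{1/3}$. Assume

$$\Lambda\text{ exceeds a large absolute constant},\qquad m\le\Lambda^{1/100},\qquad n\le e^\Lambda. \tag{1}$$

A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. By (1), polynomial factors in $n$ preserve negligibility.

For integers $j,k$ put $x_j=\Lambda j$ and $y_k=7m\Lambda k$. Let $g_{jk}$ be the packet whose $X$- and $Y$-representations are

$$e^{iy_kx}h_0(x-x_j)\qquad\text{and}\qquad e^{-ix_jy}h_0(y-y_k). \tag{2}$$

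These are Fourier transforms of each other because $x_jy_k\in2\pi\mathbb Z$. Distinct packets have negligible inner products. The hard targets are

$$\Phi_\sigma=\frac1{\sqrt{6m}}\sum_{j,k}b^\sigma_{jk}\,g_{jk},\qquad \phi_\sigma=\frac{\Pi_n\Phi_\sigma}{\|\Pi_n\Phi_\sigma\|}.$$

**Lemma 3.2.** *Under (1), $\|\phi_\sigma-\Phi_\sigma\|$ is negligible. Without knowing $\sigma$, one can simulate a shot from $\phi_\sigma$ at any $\theta\in\Theta$ in time $\mathrm{poly}(n)$, with negligible error in total variation.*

**Lemma 3.3.** *Under (1), if $\sigma$ is the only solution, then $\phi_\sigma$ is determined by $\Theta$.*

So the data can be produced without the solution, yet they determine it. Even a weak estimate is enough to extract it.

**Proposition 3.4.** *There is an absolute constant $A$ with the following property. Suppose an algorithm achieves $\delta$-recovery for $(n,\Theta)$ in time $T$, and that for some $S\ge2$,*

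$$ns\ge\max\{S/\delta,\ \log_2(nT)\}^A.$$

*Given a Boolean circuit of size at most $S$ that accepts exactly one input, one can then find that input with probability at least $2/3$ in time $\mathrm{poly}(n,T)$.*

## 4 Reconstruction from Many Phases

In classical tomography, the number of equispaced directions sets the bandwidth that can be recovered (Natterer, 1986). Here $K$ phases give the coherences between phase-space points up to distance about $K/\sqrt n$. The state occupies a region of diameter about $\sqrt n$, which splits into $O((n/K)^2)$ cells of that size. Purity leaves one unknown constant per cell, much as in the recovery up to local phases of Alaifari et al. (2019).

**Lemma 4.1.** *Fix $B\ge1$ and let $n^{2/3}\le K\le n$. With $\mathrm{poly}(n)$ shots on $\Theta_K$ and $\mathrm{poly}(n)$ time, one can compute $f_1,\dots,f_D\in\mathcal H_n$, $D=O((n/K)^2)$, with the following property. With probability at least $0.9$, all $\|f_j\|\le2$ and*

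$$\Big\|\phi-\sum_jw_jf_j\Big\|\le n^{-B}\quad\text{for some }|w_1|=\dots=|w_D|=1.$$

Theorem 2.5 follows by minimizing a quartic polynomial in $2D$ real variables.

## 5 Conclusion and Open Problems

Purity can make a few phases sufficient statistically while leaving reconstruction intractable. Under rETH, a worst-case polynomial-time guarantee on equispaced grids needs almost as many phases as tomography without purity. The lower bound says nothing against efficient recovery of special targets, such as two-component cat states.

The exact power of $n/K$ in the exponent of the running time remains open, between $1/C_0$ and $2$. So do the average case and designs with tightly clustered phases, which Theorem 2.4 does not cover.

## A Proofs of the Main Results

We collect some standard facts (Folland, 1989). The ladder operators give, for unit $\phi\in\mathcal H_n$,

$$\|\hat x_\theta^k\phi\|\le(2(n+k))^{k/2}. \tag{3}$$

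For $z=(x,p)$ let $W(z)=e^{i(p\hat x-x\hat p)}$ and $G_z=W(z)h_0$. The map $f\mapsto\langle G_z,f\rangle$ is an isometry into $L^2(dz/2\pi)$. For unit $f$, let $Z$ have the Husimi law $|\langle G_z,f\rangle|^2dz/2\pi$. Then

$$\mathbb E\,(|Z|^2/2)^k=\langle f,(\hat N+1)\cdots(\hat N+k)f\rangle. \tag{4}$$

If $f$ is Gaussian with mean $\mu$ and covariance $\Sigma$, then $Z$ is normal with mean $\mu$ and covariance $\Sigma+I/2$.

**Proof of Proposition 2.3.** Let $F$ be the distribution function of a slice. By (3), $F(1-F)\le\min\{1,Cn^2/x^4\}$. Before rounding, the expected $W_1$ error is therefore at most $\int\sqrt{F(1-F)/N}\,dx\le C\sqrt{n/N}$. Summing over phases and adding the rounding error proves the bound.

For $N=n^6$, Markov's inequality makes the maximum at most $1/(3n)$ with probability $1-o(1)$. An approximate minimizer then has empirical loss at most $2/(3n)$, and hence $d_\Theta\le1/n$. ∎

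**Proof of Lemma 3.1.** A column $j$ belonging to constraint $e$ has two marked positions, in row $r_e$ and in a variable row $v$. The ratio $\lambda_j=b^\sigma_{j,r_e}/b^\sigma_{jv}$ is $\omega^{-t_e}$ for the middle column and $1$ for the other two. This fixes the column's autocorrelations. In a variable row all marked entries are equal, so the autocorrelations count pairs of marked positions. In row $r_e$ the values at lags $0,\pm1,\pm2$ are $3,-1,1$. This proves the first claim.

*Columns.* The lag $r_e-v$ occurs for just one pair of rows. Indeed, it exceeds $p$, is not a multiple of $2p+1$, and determines $e$ and $v$. Hence

$$|b_{j,r_e}-\lambda_jb_{jv}|^2+\sum_{k\ne r_e,v}|b_{jk}|^2=A_{j,0}(b)-2\,\mathrm{Re}\big(\bar\lambda_jA_{j,r_e-v}(b)\big)\le3\zeta. \tag{5}$$

Since $|A_{j,0}(b)-2|\le\zeta$, marked entries have modulus $1+O(\sqrt\zeta)$. Unmarked entries are $O(\sqrt\zeta)$.

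*Variable rows.* Let row $v$ have $d$ marked positions, so $1\le d\le2m$. Then

$$\Big|\sum_jb_{jv}\Big|^2=\sum_lB_{v,l}(b)\ge d^2-6m\zeta.$$

The sum over marked positions alone thus has modulus at least $d-Cm\sqrt\zeta$. Let $z_v$ be its unimodular phase. Expanding the squares gives $\sum_{j\text{ marked}}|b_{jv}-z_v|^2\le Cm\sqrt\zeta$. Each marked entry is therefore within $C\xi$ of $z_v$, where $\xi=m^{1/2}\zeta^{1/4}$.

*Constraint rows.* By (5),

$$B_{r_e,1}(b)=2\,\mathrm{Re}\big(\omega^{-t_e}z_{v_e}\bar z_{u_e}\big)+O(\xi).$$

The left side is within $\zeta$ of $-1$. So the unimodular number $\omega^{-t_e}z_{v_e}\bar z_{u_e}$ is within $C\xi$ of $\omega$ or $\bar\omega$.

Following a spanning tree from variable 1 gives $\sigma'$ with $\sigma'(1)=0$ and $|z_v-z_1\omega^{\sigma'(v)}|\le Cm\xi$. As $m\xi$ is small, $\sigma'$ satisfies every constraint, so $\sigma'=\sigma$. Finally, $\|b-z_1b^\sigma\|_2^2\le6m(Cm\xi)^2+9m\zeta$. ∎

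**Proof of Lemma 3.2.** For every $\theta$,

$$\sqrt{\sin s}\;\hat x_\theta=\sin(\theta-\theta_1)\,Y-\sin(\theta-\theta_2)\,X. \tag{6}$$

*Photon number.* The centres $z=(x_j,y_k)$ of the array satisfy $|z|\le Cm^3\Lambda\le\Lambda^{1.1}$. By (6), in the variables $(\hat x,\hat p)$ the packet $g=g_{jk}$ has $|\mu|^2\le C|z|^2/s$ and $\|\Sigma\|\le C/s$. For a small absolute $c$, (4) gives

$$\langle g,e^{cs\hat N}g\rangle\le\mathbb E\,e^{cs|Z|^2/2}\le2e^{|z|^2}.$$

Since $ns\ge\Lambda^3$, we get $\|(1-\Pi_n)g\|^2\le2\exp(\Lambda^{2.2}-c\Lambda^3)$. Also $\|\Phi_\sigma\|-1$ is negligible. This proves the first claim, and it suffices to simulate the slices of $\Phi_\sigma$.

*The phases $\theta_1,\theta_2$.* By (2), up to negligible $L^1$ error, the densities of $X$ and $Y$ are

$$\frac1{6m}\sum_jh_0(x-x_j)^2\sum_lA_{j,l}(b^\sigma)e^{iy_lx},\qquad \frac1{6m}\sum_kh_0(y-y_k)^2\sum_lB_{k,l}(b^\sigma)e^{-ix_ly}. \tag{7}$$

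They are nonnegative, and they are known by Lemma 3.1.

*The other phases.* Represent $\theta$ in $[\theta_1+2s,\theta_1+\pi-s]$. The two sines on the right of (6) are then at least $\sin s$. They differ by at most $\sin s$, because $|\sin(a\pm s)|\le|\sin a|+\sin s$. Thus $\hat x_\theta$ is a known multiple of $Y-tX$ with $\frac12\le t\le2$.

In $g_{jk}$ this observable is normal with mean $y_k-tx_j$ and variance at most $5/2$. The means of two packets in one row differ by at least $\Lambda/2$. For different rows they differ by at least $7m\Lambda-2\cdot3m\Lambda\ge\Lambda$. Every cross term in the density therefore has $L^1$ norm at most $e^{-\Lambda^2/80}$. Up to negligible error, the slice is the uniform mixture of the $6m$ normal laws of the marked packets, which does not depend on $\sigma$.

These mixtures can be sampled directly, and (7) by rejection from Gaussian mixtures, to the required precision in time $\mathrm{poly}(n)$. ∎

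**Proof of Lemma 3.3.** Let $d_\Theta(\psi,\phi_\sigma)\le1/n$. For a bounded Lipschitz function $f$,

$$|\langle\psi,f(X)\psi\rangle-\langle\phi_\sigma,f(X)\phi_\sigma\rangle|\le\frac{\mathrm{Lip}(f)}{n\sqrt{\sin s}}\le C\Lambda^{-3}\,\mathrm{Lip}(f), \tag{8}$$

and likewise for $Y$. Below, $j$ and $k$ run over all columns and rows of the array.

*Step 1: $\psi$ is close to the span of the packets.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Put

$$\alpha_j=\chi\Big(\frac{X-x_j}\Lambda\Big),\quad\beta_k=\chi\Big(\frac{Y-y_k}\Lambda\Big),\quad\tilde\alpha_j=(X-x_j)\alpha_j,\quad\tilde\beta_k=(Y-y_k)\beta_k.$$

Let $\alpha=\sum\alpha_j$ and $\beta=\sum\beta_k$. The supports are disjoint, so $\alpha^2=\sum\alpha_j^2\le1$ and $\beta^2=\sum\beta_k^2\le1$.

As functions of $X$, both $(1-\alpha)^2$ and $\sum\tilde\alpha_j^2$ are $C\Lambda$-Lipschitz and bounded by $\Lambda^2$. By (7), their expectations in $\phi_\sigma$ are $0$ and $\frac12$ up to negligible errors. Here the nonzero lags contribute Gaussian Fourier integrals at frequencies at least $\Lambda$, which are negligible. Hence (8) gives

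$$\|(1-\alpha)\psi\|\le C/\Lambda,\qquad\sum_j\|\tilde\alpha_j\psi\|^2\le\tfrac12+C/\Lambda^2, \tag{9}$$

and the same holds for $\beta$ and $\tilde\beta_k$.

If $g(x)=\int\hat g(\xi)e^{i\xi x}d\xi$, the identity $e^{-i\xi X}f(Y)e^{i\xi X}=f(Y+\xi)$ yields $\|[f(Y),g(X)]\|\le\mathrm{Lip}(f)\int|\xi\hat g(\xi)|d\xi$. Therefore $[\tilde\beta_k,\alpha_j]$ and $[\beta,\alpha_j]$ have norm at most $C/\Lambda$. So does $[X,\beta_k]$, by differentiation.

Put $f_{jk}=\beta_k\alpha_j\psi$. There are at most $9m^2$ of these vectors. By (9) and Minkowski's inequality,

$$\Big(\sum_{j,k}\|f_{jk}\|^2\Big)^{1/2}=\Big(\sum_j\|\beta\alpha_j\psi\|^2\Big)^{1/2}\ge\|\alpha\beta\psi\|-\frac{Cm}\Lambda\ge1-\frac{C'm}\Lambda.$$

Moreover,

$$(X-x_j)f_{jk}=\beta_k\tilde\alpha_j\psi+[X,\beta_k]\alpha_j\psi,\qquad(Y-y_k)f_{jk}=\alpha_j\tilde\beta_k\psi+[\tilde\beta_k,\alpha_j]\psi.$$

The same two inequalities now give

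$$\sum_{j,k}\Big(\|(X-x_j)f_{jk}\|^2+\|(Y-y_k)f_{jk}\|^2\Big)\le1+Cm/\Lambda.$$

The oscillator $(X-x_j)^2+(Y-y_k)^2$ has eigenvalues $1,3,5,\dots$ and ground state $g_{jk}$. Each summand is thus at least $3\|f_{jk}\|^2-2|\langle g_{jk},f_{jk}\rangle|^2$. Since $\alpha_j\beta_kg_{jk}-g_{jk}$ is negligible, we conclude that $\sum|\langle g_{jk},\psi\rangle|^2\ge1-Cm/\Lambda$. Setting $b_{jk}=\sqrt{6m}\,\langle g_{jk},\psi\rangle$ and $\psi'=(6m)^{-1/2}\sum b_{jk}g_{jk}$, near-orthonormality gives

$$\|\psi-\psi'\|\le C\sqrt{m/\Lambda}. \tag{10}$$

*Step 2: $b$ has nearly the right autocorrelations.* By (2), $e^{-iy_lX}g_{jk}=g_{j,k-l}$ and $e^{ix_lY}g_{jk}=g_{j-l,k}$. Up to negligible errors,

$$6m\langle\psi',\alpha_je^{-iy_lX}\psi'\rangle=A_{j,l}(b),\qquad6m\langle\psi',\beta_ke^{ix_lY}\psi'\rangle=B_{k,l}(b),$$

and the same identities hold for $\phi_\sigma$ and $b^\sigma$. For the lags that can occur in an array, these test functions are bounded by 1 and are $Cm^3\Lambda$-Lipschitz. By (8), (10) and (1), the autocorrelations of $b$ and $b^\sigma$ differ by at most

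$$Cm\big(\sqrt{m/\Lambda}+m^3\Lambda^{-2}\big)\le\Lambda^{-0.4}=:\zeta.$$

As $m^2\zeta^{1/4}\le\Lambda^{-0.08}$, Lemma 3.1 and (10) give $\|\psi-w\phi_\sigma\|\le C\Lambda^{-0.08}$ for some $|w|=1$. For large $\Lambda$ the fidelity is at least $0.99$. ∎

**Proof of Proposition 3.4.** We use exactly-one-in-three constraints (Schaefer, 1978), list pruning (cf. Ogihara, 1995), and the idea of encoding a witness by a code (Kumar & Sivakumar, 1999).

*Step 1: circuits become systems.* Represent a bit by two variables $y,\bar y$, with constraints

$$\sigma(y)\ne\sigma(1)+2,\qquad\sigma(\bar y)\ne\sigma(1)+2,\qquad\sigma(y)\ne\sigma(\bar y).$$

Their values are then $(1,0)$ or $(0,1)$. For literals $y_0,y_1,y_2$, the gadget $[y_0,y_1,y_2]$ adds a variable $q$ with

$$\sigma(q)\ne\sigma(y_t)+t,\qquad\sigma(q)\ne\sigma(\bar y_t)+t-1\qquad(t=0,1,2).$$

These say that $\sigma(q)=t$ if $y_t$ is true, and $\sigma(q)\ne t$ otherwise. So the gadget is satisfiable precisely when one literal is true, and $\sigma(q)$ is then its index.

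With fresh bits $a_1,a_2,a_3$, the gadgets $[z,a_1,\bar x]$, $[z,a_2,\bar y]$ and $[a_1,a_2,a_3]$ force $z=x\wedge y$ and determine the fresh bits. Negation swaps $y$ and $\bar y$. The constraint $\sigma(y)\ne\sigma(1)$ forces the output bit to be true.

A circuit with one accepted input thus gives a connected system of linear size with one solution. Any $\mathbb Z_3$-valued quantity that the circuit computes as three indicator bits becomes the value of a variable $q$.

*Step 2: encoding a label.* Let $L=3^h$ with $100/\delta\le L<300/\delta$. We maintain a list of at most $L/2$ strings of equal length, one of which is a prefix of the accepted input. Initially the list holds the empty string.

Extend each string by one bit in both ways, and label the results by distinct elements of $\mathbb Z_3^h$. Let $\ell^*$ be the unknown label of the correct one. Enlarge the circuit so that it finds the label $\ell$ of its input's prefix (zero if unlisted) and computes $a\cdot\ell$ for every $a\in\mathbb Z_3^h$. Step 1 gives $m_0=\mathrm{poly}(S/\delta)$ constraints and variables $q_a$ with $\sigma(q_a)=a\cdot\ell^*$.

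For each $a$, add a variable $q_a'$ and $m_0$ copies of each of the constraints $(q_a,q_a',1)$ and $(q_a,q_a',2)$. They force $\sigma(q_a')=\sigma(q_a)$, so the solution stays unique. Now $m=(2L+1)m_0=\mathrm{poly}(S/\delta)$. For large $A$, (1) holds and $T\le e^\Lambda$.

The $12m_0$ marked entries added for $a$ equal $\omega^{a\cdot\ell^*}$ times known unimodular numbers. For each $\ell$, form the array consisting of the added entries alone, with $\ell$ in place of $\ell^*$. These arrays are orthogonal, by orthogonality of characters. Let $\Psi_\ell$ be the corresponding sums of packets, divided by $\sqrt{12m_0L}$. They are known and nearly orthonormal. Up to negligible errors, $\langle\Psi_{\ell^*},\phi_\sigma\rangle=\sqrt{2L/(2L+1)}$, so

$$\|\Psi_{\ell^*}-\phi_\sigma\|\le\sqrt\delta/9.$$

*Step 3: pruning.* By Lemma 3.3 the recovery guarantee applies to $\phi_\sigma$. Run the algorithm $O(S/\delta^2)$ times on shots simulated by Lemma 3.2, and let $\bar\rho$ be the average output. The total simulation error is negligible. By Hoeffding's inequality, $\langle\phi_\sigma,\bar\rho\phi_\sigma\rangle\ge\delta/2$ except with probability $1/(10S)$. In that event

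$$\langle\Psi_{\ell^*},\bar\rho\Psi_{\ell^*}\rangle\ge\big(\sqrt{\delta/2}-\sqrt\delta/9\big)^2\ge\delta/3.$$

The scores $\langle\Psi_\ell,\bar\rho\Psi_\ell\rangle$ are nonnegative and sum to at most 2. Compute them to within $\delta/12$, and keep the strings whose computed score is at least $\delta/4$. The correct string is kept, and at most $12/\delta\le L/2$ strings remain.

After at most $S$ rounds, test the remaining strings on the circuit. ∎

**Proof of Theorem 2.4.** Valiant & Vazirani (1986) show that adding at most $v+1$ suitably random parity constraints to a satisfiable formula on $v$ variables leaves exactly one satisfying assignment with probability $\Omega(1/v)$. For 3-SAT the resulting circuit has size $S=O(v^3)$. Apply Proposition 3.4 to $O(v)$ independent such circuits, stop every run at its time bound, and verify any assignment found. This decides 3-SAT with one-sided error in time $\mathrm{poly}(n,T)$.

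Take $C_0=5A$. For large $S$, the following choices satisfy the hypothesis of Proposition 3.4.

1. Let $n=\lceil S^{C_0/\varepsilon}\rceil$ and $\delta=n^{-\varepsilon/C_0}$. Then $(S/\delta)^A\le n^\varepsilon\le ns_n$, and the total time is $\mathrm{poly}(S)$. Hence NP = RP.
2. Let $n=2^{\lceil S^{1/4}\rceil}$ and $\delta=1/\log_2n$. Then $(S/\delta)^A\le(\log_2n)^{5A}\le ns_n$. The total time is $2^{O(S^{1/4})}=2^{o(v)}$.
3. Let $\delta=\frac12$, and let $n$ be least with $n/K\ge(2S)^A$. Then $n=\mathrm{poly}(S)$ and $n/K=O(S^A)$. The total time is $2^{O(S^{1/5})}=2^{o(v)}$.

The last two contradict rETH. ∎

**Proof of Lemma 4.1.** Put $R=K/(15\sqrt n)\ge n^{1/6}/15$ and $\eta=n^{-B-1}$.

*Low frequencies.* Let $\Gamma(r,\theta)=\langle\phi,e^{ir\hat x_\theta}\phi\rangle$. Its Taylor polynomial of degree $K-1$ in $r$ is a trigonometric polynomial of degree less than $K$ in $\theta$. By (3), for $|r|\le R$ the remainder is at most

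$$|r|^K(4n)^{K/2}/K!\le(2eR\sqrt n/K)^K\le e^{-K}.$$

By Proposition 2.3 and $\Gamma(r,\theta+\pi)=\Gamma(-r,\theta)$, with probability $0.9$ polynomially many shots give $\Gamma$ at the $2K$ angles $k\pi/K$, uniformly in $|r|\le R$, to any prescribed inverse-polynomial accuracy. The formula

$$q(\theta)=\frac1{2K}\sum_{k=0}^{2K-1}q(k\pi/K)\sum_{|l|<K}e^{il(\theta-k\pi/K)}$$

is exact for degree less than $K$ and amplifies errors by at most $2K$. We therefore know $\langle\phi,W(\xi)\phi\rangle$ to within $\eta^4/4$ for all $|\xi|\le R$.

*Local coherences.* Put $V(z)=\langle G_z,\phi\rangle$. Moyal's identity (Folland, 1989) gives

$$V(z)\overline{V(z')}=\frac1{2\pi}\int\langle\phi,W(\xi)\phi\rangle\,\langle W(\xi)G_z,G_{z'}\rangle\,d\xi.$$

The last factor has modulus $e^{-|\xi+z-z'|^2/4}$. If $|z-z'|\le R/2$, the region $|\xi|>R$ contributes at most $2e^{-R^2/16}$. So we can estimate $V(z)\overline{V(z')}$ to within $\eta^4$.

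*Cells.* Tile $[-4\sqrt n,4\sqrt n]^2$ by $D=O(n/R^2)=O((n/K)^2)$ squares $E_j$ of diameter at most $R/2$. By (4) with $k=n$ and Markov's inequality, the Husimi mass outside is at most $4^{-n}$. Inside, $|V|\le1$ and $V$ is $C\sqrt n$-Lipschitz.

On each $E_j$ take a grid of mesh at most $\eta/\sqrt n$, and let $z'$ be the grid point with the largest estimate of $|V(z')|^2$. If this estimate is at most $\eta^2$, put $V_j=0$. Otherwise define $V_j(z)$ on the grid as the estimate of $V(z)\overline{V(z')}$ divided by the square root of the estimate of $|V(z')|^2$, and extend it as a step function. In both cases $|V-w_jV_j|\le C\eta$ on $E_j$ for some $|w_j|=1$. Set

$$f_j=\frac1{2\pi}\int_{E_j}V_j(z)\,\Pi_nG_z\,dz.$$

The adjoint of an isometry is a contraction. Hence $\|f_j\|\le1+C\eta\sqrt n$ and $\|\phi-\sum w_jf_j\|\le C\eta\sqrt n+2^{-n}=o(n^{-B})$. All the integrals used have polynomially bounded domains and piecewise polynomial Lipschitz bounds. Riemann sums therefore evaluate them accurately enough in polynomial time. ∎

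**Proof of Theorem 2.5.** Apply Lemma 4.1 with $B=10$. By Proposition 2.3, with probability $0.9$ polynomially many shots also give empirical distribution functions $\hat F_\theta$ within $n^{-12}$ in $L^1$ of the true ones.

For $a\in\mathbb C^D$ let $\psi_a=\sum a_jf_j$ and $F_{a,\theta}(x)=\langle\psi_a,\mathbf 1\{\hat x_\theta\le x\}\psi_a\rangle$. Define

$$J(a)=(\|\psi_a\|^2-1)^2+\sum_{\theta\in\Theta_K}\int_{-n^3}^{n^3}\big(F_{a,\theta}-\hat F_\theta\big)^2dx.$$

This is a quartic polynomial in $2D$ real variables with polynomially bounded coefficients, and $J(w)\le n^{-10}$. By numerical integration, compute in polynomial time a quartic $\tilde J$ with dyadic coefficients of $O(\log n)$ bits that is within $n^{-10}$ of $J$ on $|a|^2\le2D$.

By Renegar (1992), the real solvability of two polynomial inequalities of degree at most four in $d$ variables, with $b$-bit integer coefficients, is decidable in time $2^{O(d)}\mathrm{poly}(b)$. Use this to fix the coordinates of $a$ one at a time on a grid of inverse-polynomial mesh. At stage $t=1,\dots,2D$, choose a grid value of coordinate $t$ for which

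$$\tilde J(a)\le(2+t/D)n^{-10},\qquad|a|^2\le D+t/2$$

remains solvable in the unfixed coordinates. The point $w$ solves stage $0$. Both polynomials have polynomially bounded gradients on the relevant ball. For a fine enough grid, rounding a solution of stage $t-1$ therefore gives one of stage $t$. In time $2^{O(D)}\mathrm{poly}(n)$ we obtain $a$ with $J(a)\le n^{-9}$.

Output $\psi=\psi_a/\|\psi_a\|$. Normalizing changes each $F_{a,\theta}$ by at most $n^{-9/2}$ uniformly. By Cauchy–Schwarz, the distribution functions of $\psi$ and $\phi$ then differ by $O(n^{-3/2})$ in $L^1[-n^3,n^3]$. Both states lie in $\mathcal H_n$, so (3) and Chebyshev's inequality bound the remaining tails by $O(n^{-2})$. Thus $d_{\Theta_K}(\psi,\phi)\le1/n$ with probability at least $0.8$. ∎
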